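# Optimal Almost Sure Error Growth of Threshold-Triggered Extended State Observers for Uncertain Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the error of an event-triggered extended state observer must grow along almost every sample path. The plant is an open-loop chain of $n$ integrators with a known bounded input. Its total disturbance is an Itô process whose noise intensity is bounded above and away from zero. The state and the drift have bounded time averages and grow at most like $\sqrt{\ln t}$. Consider all mechanisms that fire when the output leaves a prescribed band, at an average rate at most $\lambda$. For large enough $\lambda$, the least possible peak error in the $i$-th state has the exact order $\lambda^{-(n+3/2-i)}(\ln t)^{(i-1)/(2n+1)}$. It is attained by an observer with no gain to tune and no dwell time. For a fixed threshold or a uniform quantizer, and a constant noise intensity, the best constant is also found. Every constant dwell time forces growth of order at least $\sqrt{\ln t}$. On that scale, the finite-time homogeneous observer estimates the unmeasured states no better than the zero estimate, whatever its gain.

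**Index Terms.** Stochastic systems, extended state observer, event-triggering mechanism, almost sure accuracy, colored noise.

## I. Introduction

Active disturbance rejection control [2] collects unmodeled dynamics and external disturbances into one signal, the total disturbance, and cancels an estimate of it. The estimate comes from an extended state observer (ESO). Its convergence was studied in [3], and a version with an event-triggering mechanism (ETM) was introduced in [4].

Wu, Deng, Zhou and Zhao [1] extended event-triggered ESOs to plants driven by bounded and colored noises. A closed-loop version followed in [5]. As is common for stochastic systems [6], they excluded Zeno behavior by a dwell time. For a linear ESO with gain $r$ they proved a root mean square error of order $r^{-(n+3/2-i)}$ in the $i$-th state. They also stated almost sure bounds, uniform in time, for this ESO and for a nonlinear homogeneous one. They concluded that the nonlinear ESO is more accurate but triggers more often.

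The question behind that work is which accuracy can be guaranteed along a whole sample path at a given triggering frequency. The arguments of [1] leave it open. Their Borel–Cantelli step gives a random constant that depends on $t$, and we show that no constant valid for all large $t$ exists.

To our knowledge, other results do not answer it either. Optimal event-based sampling has mainly been studied in mean square, where it gains a constant factor for a measured Brownian state [7], [8]. The optimal accuracy of differentiators [9], [10] assumes a bounded derivative of the total disturbance, which colored noise does not have. The recent obstructions to almost sure sampled-data stabilization in [11] come from superlinear dynamics.

Under Assumptions (H1) and (H2) below, which hold for the example of [1], the contributions are as follows.

a) For ETMs that compare the output with a band, the optimal almost sure error at a large enough rate $\lambda$ has the exact order $\lambda^{-(n+3/2-i)}(\ln t)^{(i-1)/(2n+1)}$. The lower bound allows arbitrary messages and full knowledge of the plant. The upper bound is attained by a model-free ESO that sends one bit per execution. In this class, a bounded error in the total disturbance is possible exactly when the rate may grow like $(\ln t)^{2n/(2n+1)}$.

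b) For a fixed threshold and a constant noise intensity, the best constant is that of a Kolmogorov-type inequality. The same law holds for all observers fed by a uniformly quantized output, whatever the ETM.

c) A constant dwell time forces growth of order at least $\sqrt{\ln t}$ for every ETM and every observer. On this scale the ranking in [1] is reversed: the linear ESO improves with its gain and the nonlinear one does not.

Several ideas are borrowed. Triggering on an extrapolation error appears in [12]. The bound (16) is an analogue of the ideal local bandwidth in adaptive smoothing [13]. Large Brownian increments are described by their energy in [14]. The duality in Lemma 2.4 belongs to Stechkin's problem, see [15], and [16] uses optimal recovery to find exact sup-norm constants in statistics.

Section II formulates the problem. Section III gives the design and the main results, Section IV gives examples, and Section V concludes. The proofs are in Appendices A–E.

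## II. Problem formulation and preliminaries

We write $\ell(t)=\ln(t+e)$, $\langle\vartheta\rangle^s=\operatorname{sign}(\vartheta)|\vartheta|^s$ and $\operatorname{osc}(g,J)=\sup_Jg-\inf_Jg$. The quadratic variation of $M$ is $[M]$. Positive constants $C_n,c_n$ depend only on $n$ and may change from line to line. The lower and upper densities of a set of integers are the lower and upper limits of its proportion in $\{1,\dots,m\}$. The filtration $\{\mathcal F_t\}$ satisfies the usual conditions.

For $n\ge1$, consider
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=x_{n+1}+u,\qquad y=x_1, \tag{1}
$$
where $u$ is a known bounded deterministic input. In [1] the total disturbance is $x_{n+1}=f(t,x,v_1,v_2)$, with $f$ unknown, $v_1$ a bounded noise and $v_2$ an Ornstein–Uhlenbeck process. We use only its Itô decomposition
$$
dx_{n+1}=\Delta(t)\,dt+dM(t),\qquad d[M]=\sigma^2(t)\,dt, \tag{2}
$$
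where $M$ is a continuous local martingale and $\Delta$ is progressively measurable and locally bounded. Put $X=(x_1,\dots,x_{n+1})$.

**Assumption (H1).** There are constants with $0<\sigma_-\le\sigma(t)\le\sigma_+$.

**Assumption (H2).** There is a constant $D>0$ such that, almost surely,
$$
\limsup_{t\to\infty}\frac{\|X(t)\|+|\Delta(t)|}{\sqrt{\ell(t)}}\le D,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T(\|X\|+|\Delta|)\,dt\le D. \tag{3}
$$

Assumption (H2) is a sample path counterpart of the moment bounds in [1]. It describes a stable plant excited by Gaussian noise.

Let $U$ be the $n$-fold integral of $u$ from $0$, and put $z=y-U$. Then $z^{(n)}=x_{n+1}$, and $x_i-z^{(i-1)}$ is a known function. Let $P_T$ be the Taylor polynomial of $z$ of degree $n$ at $T$. If $\mathcal I_T$ denotes integration from $T$, then
$$
(z-P_T)^{(j)}=\mathcal I_T^{\,n-j}\big(x_{n+1}-x_{n+1}(T)\big),\qquad 0\le j\le n. \tag{4}
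$$

**Definition 2.1.** An *event-triggered observer* consists of stopping times $0=t_0<t_1<\cdots$ and estimates $\hat x_1,\dots,\hat x_{n+1}$. The execution times $t_k$ tend to infinity, or equal it from some index on. On $[t_k,t_{k+1})$ the estimates follow a *prediction*, which is a jointly measurable function of time and of the information in $\mathcal F_{t_k}$. The errors are $e_i=x_i-\hat x_i$.

Thus a message may contain the entire past. The observer may know the plant and may exploit the absence of messages.

**Definition 2.2.** A *band mechanism* is an ETM of the form
$$
t_{k+1}=\inf\{t>t_k:\ y(t)\notin\mathcal B_k(t)\}, \tag{5}
$$
where $\mathcal B_k(t)$ is an open interval whose endpoints are jointly measurable functions of $t$ and of the information in $\mathcal F_{t_k}$.

The interval may be empty or all of $\mathbb R$. Hence (5) includes absolute, model-based and time-varying thresholds, dwell times, periodic checking, and time- or self-triggered sampling. Both ETMs of [1] are band mechanisms.

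Let $N(T)$ count the executions in $(0,T]$. We say that the *rate is at most* $\lambda(t)=\lambda_0\ell(t)^\beta$, with constants $\lambda_0>0$ and $\beta\ge0$, if
$$
\limsup_{T\to\infty}\frac{N(T)}{T\lambda(T)}\le1\quad\text{a.s.} \tag{6}
$$
The rate is *bounded* if this holds with $\beta=0$ and some $\lambda_0$.

**Lemma 2.1** (Lévy, [17, Theorem 12.15]). Let $\{\mathcal G_m\}$ be a filtration, $E_m\in\mathcal G_{m+1}$ and $\pi_m=P(E_m|\mathcal G_m)$. Almost surely, finitely many $E_m$ occur if $\sum\pi_m<\infty$, and $\sum_{m\le k}\mathbb I_{E_m}/\sum_{m\le k}\pi_m\to1$ otherwise. In particular, $k^{-1}\sum_{m\le k}(\mathbb I_{E_m}-\pi_m)\to0$.

The next three lemmas are proved in Appendix A.

**Lemma 2.2.** Assume (H1) and (H2). Almost surely, for all large $T$, we have $\sup_{[0,T]}(\|X\|+|\Delta|)\le2D\sqrt{\ell(T)}$, and every interval $J\subset[0,T]$ with $1/T\le|J|\le1$ satisfies
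$$
\operatorname{osc}(M,J)\le15\sigma_+\sqrt{|J|\ell(T)},\qquad
\operatorname{osc}(x_{n+1},J)\le\big(15\sigma_+\sqrt{|J|}+2D|J|\big)\sqrt{\ell(T)}. \tag{7}
$$

**Lemma 2.3.** Assume (H1), and let $T$ be a finite stopping time. Let $a>0$, $I\ge0$ and $\psi\in H^1(0,a)$ be $\mathcal F_T$-measurable, with $\psi(0)=0$ and $\int_0^a\dot\psi^2\le\sigma_-^2I$. Then
$$
P\Big(\sup_{s\le a}|M(T+s)-M(T)-\psi(s)|\le2\sigma_+\sqrt a\ \Big|\ \mathcal F_T\Big)\ge q(I):=\tfrac12e^{-I/2-2\sqrt I}. \tag{8}
$$

On the event in (8) we say that $M$ *follows* $\psi$ from $T$. For fixed $\gamma<1$ and all large $T$,
$$
I_1+I_2\le2\gamma\ell(T)\quad\Longrightarrow\quad q(I_1)q(I_2)\ge1/T. \tag{9}
$$

Let $\mathcal H_S$ be the set of $g\in H^{n+1}(0,S)$ with $g(0)=\dots=g^{(n)}(0)=0$. For $2\le i\le n+1$, define
$$
K_{n,i}=\sup\big\{g^{(i-1)}(S):\ S>0,\ g\in\mathcal H_S,\ \|g\|_\infty\le1,\ \|g^{(n+1)}\|_2\le1\big\}. \tag{10}
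$$

**Lemma 2.4.** We have $0<K_{n,i}<\infty$. For every $\varepsilon>0$ there are $S>0$, a finite signed measure $\mu$ and a Lipschitz function $\varphi$ on $[0,S]$ such that $\|\mu\|+\|\varphi\|_2\le K_{n,i}+\varepsilon$ and
$$
g^{(i-1)}(S)=\int g\,d\mu+\int_0^S\varphi\,dg^{(n)}\qquad\text{for all }g\in C^n[0,S]. \tag{11}
$$

## III. Event-triggered ESO design and main results

Choose a positive continuous threshold $\delta(t)$ and any initial estimate with $\hat x_1(0)=y(0)$. Put $t_{-m}=-m$ for $m=1,\dots,n$. Between executions the ESO copies the integrator chain:
$$
\dot{\hat x}_i=\hat x_{i+1}\ \ (i<n),\qquad\dot{\hat x}_n=\hat x_{n+1}+u,\qquad\dot{\hat x}_{n+1}=0. \tag{12}
$$
The ETM is
$$
t_{k+1}=\inf\{t>t_k:\ |y(t)-\hat x_1(t)|\ge\delta(t)\}. \tag{13}
$$
At each $t_k$ with $k\ge1$, the estimates jump according to
$$
\hat x_i(t_k)=\hat x_i(t_k^-)+L_k^{(i-1)}(t_k)\,e_1(t_k^-),\qquad
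L_k(t)=\prod_{m=1}^n\frac{t-t_{k-m}}{t_k-t_{k-m}}. \tag{14}
$$
The gains depend only on the recent execution times. The sensor runs a copy of the ESO. Since $e_1(t_k^-)=\pm\delta(t_k)$, it sends only a sign after the initial sample.

Define $\lambda_*=\max\{1,D^2/\sigma_+^2\}$ and
$$
h(t)=\Big(\frac{\delta(t)^2}{2\sigma_+^2\ell(t)}\Big)^{\frac1{2n+1}},\qquad
\rho_i(t)=\sigma_+\,\lambda(t)^{-(n+\frac32-i)}\,\ell(t)^{\frac{i-1}{2n+1}}. \tag{15}
$$
Unless stated otherwise, $i$ ranges over $1,\dots,n+1$.

**Theorem 3.1.** The ESO (12)–(14) has the following properties.

(i) For every continuous path of $x_{n+1}$, there is no Zeno behavior and $|e_1|\le\delta$ at all times. Let $J=[t-H,t]\subset[0,\infty)$ with $H>0$. If $\delta_0\le\delta(\cdot)\le2\delta_0$ on $J$ and $H^n\operatorname{osc}(x_{n+1},J)\le\delta_0$, then
$$
|e_i(t)|\le C_n\,\delta_0/H^{i-1}. \tag{16}
$$

(ii) Assume (H1) and (H2), and let $\delta(t)=\delta_*\ell(t)^{-\beta(n+1/2)}$ with $\delta_*>0$ and $\beta\ge0$. Almost surely, for all large $t$ and $t_k$,
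$$
|e_i(t)|\le C_n\,\delta(t)/h(t)^{i-1},\qquad t_{k+1}-t_k\ge c_nh(t_k).
$$

(iii) If moreover $\lambda_0\ge\lambda_*$ and $\delta_*\ge10(3n+3)^{2n+1}\sigma_+\lambda_0^{-(n+1/2)}$, then the rate is at most $\lambda(t)=\lambda_0\ell(t)^\beta$. When $\delta_*$ equals this bound,
$$
\limsup_{t\to\infty}|e_i(t)|/\rho_i(t)\le C_n\quad\text{a.s.}
$$

*Proof.* See Appendix B.

No other band mechanism or observer improves this order.

**Theorem 3.2.** Assume (H1) and (H2), and let $\lambda_0\ge\lambda_*$ and $\beta\ge0$. There is $c>0$, depending only on $n$ and $\sigma_+/\sigma_-$, such that every event-triggered observer with a band mechanism of rate at most $\lambda_0\ell(t)^\beta$ satisfies
$$
\limsup_{t\to\infty}|e_i(t)|/\rho_i(t)\ge c\quad\text{a.s.}
$$

*Proof.* See Appendix C.

Checking when $\rho_i$ is bounded gives the exact cost of a bound that is uniform in time.

**Corollary 3.1.** Assume (H1) and (H2). An observer with a band mechanism of rate at most $\lambda_0\ell(t)^\beta$, for some $\lambda_0$, can achieve $\sup_t|e_i(t)|<\infty$ almost surely if and only if
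$$
\beta\ge\frac{2(i-1)}{(2n+1)(2n+3-2i)}.
$$

**Remark 3.1.** At a bounded rate, only the output error can be bounded. With $\beta=2n/(2n+1)$ and $\lambda_0=r\ge\lambda_*$, Theorem 3.1 gives $\limsup_t|e_i|\le C_n\sigma_+r^{-(n+3/2-i)}$ for every $i$. This is the order stated in [1, Theorem 3.1(ii)], now with a deterministic constant.

Theorem 3.2 needs some restriction on the sensor, because a sensor that differentiates $y$ exactly could trigger on $x_{n+1}$ itself. The next theorem shows that finite resolution leads to the same exponent for every ETM. It also identifies the constant.

**Theorem 3.3.** Assume (H1) and (H2). Let $\delta>0$ be constant, $2\le i\le n+1$ and $\theta_i=2(i-1)/(2n+1)$. Consider either of the following settings.

(a) The observer uses a given band mechanism of bounded rate with $\mathcal B_k=(\bar y_k-\delta,\bar y_k+\delta)$, where $\bar y_k$ or $\bar y_k-U$ is a polynomial of degree at most $n$.

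(b) The observer is any causal measurable functional of the quantized output $y_\delta=2\delta\lfloor y/(2\delta)+1/2\rfloor$.

Then every observer satisfies
$$
\limsup_{t\to\infty}\frac{|e_i(t)|}{\delta^{1-\theta_i}(2\ln t)^{\theta_i/2}}\ge K_{n,i}\,\sigma_-^{\theta_i}\quad\text{a.s.}
$$
For every $\varepsilon>0$, a time-varying linear filter of the held or quantized signal, designed with knowledge of $\sigma_+$, makes this upper limit at most $(K_{n,i}+\varepsilon)\sigma_+^{\theta_i}$ almost surely. Hence the infimum over observers is $K_{n,i}\sigma^{\theta_i}$ when $\sigma$ is constant.

*Proof.* See Appendix D.

The cost of a dwell time does not depend on the form of the ETM. Put $\tau_*=\min\{1,\sigma_-^2/(32(n+1)^2D^2)\}$.

**Theorem 3.4.** Assume (H1) and (H2), and let $\tau:[0,\infty)\to(0,\tau_*]$ be deterministic and nonincreasing. Every event-triggered observer with $t_{k+1}\ge t_k+\tau(t_k)$ for all $k$ satisfies
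$$
\limsup_{t\to\infty}\frac{|e_i(t)|}{\tau(t+1)^{n+\frac32-i}\sqrt{\ln t}}\ge c_n\sigma_-\quad\text{a.s.}
$$
In particular, any positive constant dwell time makes every $e_i$ almost surely unbounded.

*Proof.* See Appendix E.

**Remark 3.2.** If $|e_1|\le\delta$ is required, a dwell time $b\,\ell(t)^{-1/(2n+1)}$ must have $b\le C_n(\delta/\sigma_-)^{2/(2n+1)}$. So the spacing that (13) produces by itself in Theorem 3.1(ii) has the largest order that can be enforced.

Finally we consider the observers of [1], with the convention $\hat x_{n+2}=0$. The linear ESO and its ETM are
$$
\dot{\hat x}_i=\hat x_{i+1}+a_ir^i\big(y(t_k)-\hat x_1\big)+\mathbb I_{\{i=n\}}u, \tag{17}
$$
$$
t_{k+1}=\inf\{t\ge t_k+\epsilon r^{-(n+\frac12)}:\ |y(t)-y(t_k)|\ge\theta r^{-(n+\frac12)}\}, \tag{18}
$$
where $\epsilon,\theta>0$ and $s^{n+1}+a_1s^n+\dots+a_{n+1}$ is Hurwitz. With $\nu\in(\frac n{n+1},1)$ and $\nu_i=1-(i-1)(1-\nu)$, the nonlinear ESO is
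$$
\dot{\hat x}_i=\hat x_{i+1}+a_ir^{i-n}\big\langle r^n(y(t_k)-\hat x_1)\big\rangle^{\nu_{i+1}}+\mathbb I_{\{i=n\}}u. \tag{19}
$$
Its nominal error field is $\Phi_i(\xi)=\xi_{i+1}-a_i\langle\xi_1\rangle^{\nu_{i+1}}$, with $\xi_{n+2}=0$.

**Theorem 3.5.** Assume (H1) and (H2). Let $r\ge1$ and $\Lambda_i=\limsup_t|e_i(t)|/\sqrt{\ln t}$. The following hold almost surely.

(i) For (17)–(18), $0<\Lambda_i\le Cr^{-(n+3/2-i)}$, where $C$ is deterministic and independent of $r$.

(ii) Suppose that $\dot\xi=\Phi(\xi)$ is globally asymptotically stable. For (19), with any execution times, $\Lambda_i\ge c_n\sigma_-\tau_*^{\,n+3/2-i}$. Moreover,
$$
\Lambda_i=\limsup_{t\to\infty}|x_i(t)|/\sqrt{\ln t},\qquad i=2,\dots,n+1.
$$

*Proof.* See Appendix E.

**Remark 3.3.** The effective gain of (19) decreases with the size of the error, so it misses the rare large excursions that determine $\Lambda_i$. This is compatible with good accuracy at typical times, as seen in the simulations of [1]. The mean square bound in [1, Theorem 3.1(i)] is also unaffected.

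## IV. Examples

The example of [1] has $n=2$, $u=\cos(b_{10}t)$ and
$$
x_3=-b_1x_1-b_2x_2+b_3\sin(b_4x_1+b_5x_2)+b_6\cos(b_7t+b_8B_1)+b_9v_2,
$$
where $dv_2=-\alpha_1v_2\,dt+\alpha_1\sqrt{2\alpha_2}\,dB_2$. Here $B_1,B_2$ are independent Brownian motions, $b_1,b_2,\alpha_1,\alpha_2>0$ and $b_9\ne0$. Itô's formula gives
$$
\sigma^2(t)=2\alpha_1^2\alpha_2b_9^2+b_6^2b_8^2\sin^2(b_7t+b_8B_1),
$$
so (H1) holds. The linear part is Hurwitz, and hence
$$
\|X(t)\|+|\Delta(t)|\le C\Big(1+|v_2(t)|+\int_0^te^{-c(t-s)}|v_2(s)|\,ds\Big).
$$
The process $v_2$ is ergodic and $\limsup_t|v_2(t)|/\sqrt{2\ln t}=\sqrt{\alpha_1\alpha_2}$, so (H2) holds.

By Theorem 3.4, the bounds in [1, Theorems 3.1(ii) and 3.2] fail on this example if their random constants are independent of $t$. The results of Section III give the following orders for band mechanisms.

| | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| Peak growth of both ESOs of [1] | $(\ln t)^{1/2}$ | $(\ln t)^{1/2}$ | $(\ln t)^{1/2}$ |
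| Optimal peak growth at a bounded rate | $1$ | $(\ln t)^{1/5}$ | $(\ln t)^{2/5}$ |
| Rate needed for a bounded error | $1$ | $(\ln t)^{2/15}$ | $(\ln t)^{4/5}$ |

With $s_1=t_k-t_{k-1}$ and $s_2=t_k-t_{k-2}$, the gains in (14) are $1$, $s_1^{-1}+s_2^{-1}$ and $2/(s_1s_2)$.

For $n=1$ the constant in Theorem 3.3 is explicit. Let $g$ be admissible in (10) with $\dot g(S)>0$, and let $s_0$ be the last zero of $\dot g$. Then
$$
\tfrac23\dot g(S)^{3/2}=\int_{s_0}^S\dot g^{1/2}\ddot g\le\big(g(S)-g(s_0)\big)^{1/2}\|\ddot g\|_2\le\sqrt2 .
$$
Equality is approached by moving slowly from $0$ to $-1$ and then following $-1+2(s/b)^3$ for $0\le s\le b$, with $b^3\downarrow48$. Thus $K_{1,2}=(9/2)^{1/3}$. For constant $\sigma$, the optimal peak error in the total disturbance is asymptotically
$$
(9\sigma^2\delta\ln t)^{1/3}.
$$

## V. Concluding remarks

Under (H1) and (H2), we have found the exact order of the trade-off between almost sure accuracy and triggering frequency for band mechanisms. The limit comes from short bursts of noise that change the derivatives of the output while the output stays inside its band. An ESO whose gains are set by its own execution times reaches this limit, and no observer with a constant dwell time does.

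The ESO (12)–(14) was analyzed for exact samples and execution times, and it attains the optimal order only up to a constant. Its behavior under measurement noise, the best constant for a varying intensity, and the closed-loop problem remain open here.

## Appendix A: Proofs of Lemmas 2.2–2.4

We use Girsanov's theorem, Doob's inequality and the following exponential inequality [18]. If $Z$ is a continuous local martingale with $Z(0)=0$ and $[Z]\le V$ for a constant $V$, then $P(\sup|Z|\ge x)\le2e^{-x^2/(2V)}$.

**Proof of Lemma 2.2.** The first claim follows from (3) and local boundedness.

The interval $[0,2^m]$ contains at most $2^{2m+1}$ dyadic intervals of lengths $2^{-l}$, $0\le l\le m$. On each of them, $M$ moves from its initial value by more than $\sigma_+(6\cdot2^{-l}m\ln2)^{1/2}$ with probability at most $2^{1-3m}$. By the Borel–Cantelli lemma, this happens for only finitely many $m$.

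Choose $m,l$ with $2^{m-1}<T\le2^m$ and $2^{-l-1}<|J|\le2^{-l}$. Two adjacent dyadic intervals cover $J$, so $\operatorname{osc}(M,J)\le3\sigma_+(24|J|\ell(T))^{1/2}$. Adding the drift gives (7). ∎

**Proof of Lemma 2.3.** By restricting to sets in $\mathcal F_T$, we may assume that $a$ and $I$ are bounded. Put
$$
Z=\int_T^{T+a}\dot\psi(t-T)\,\sigma^{-2}(t)\,dM(t).
$$
Then $[Z]\le I$, so $dQ=e^{Z-[Z]/2}dP$ defines a probability that agrees with $P$ on $\mathcal F_T$.

Under $Q$, the process $M(T+s)-M(T)-\psi(s)$ is a martingale with quadratic variation at most $\sigma_+^2a$. Also, $\tilde Z=Z-[Z]$ has conditional mean zero and conditional variance at most $I$. By the inequalities of Doob and Chebyshev, with conditional $Q$-probability at least $1/2$, the event in (8) occurs and $\tilde Z\le2\sqrt I$. On that set, $dP/dQ=e^{-\tilde Z-[Z]/2}\ge e^{-2\sqrt I-I/2}$. ∎

**Proof of Lemma 2.4.** Positivity is clear. Extend an admissible $g$ by zero to the left. Its Taylor polynomial of degree $n$ at $S$ is bounded by $2$ on $[S-1,S]$. Its coefficients are therefore bounded, and $K_{n,i}<\infty$.

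Now take any $g\in H^{n+1}(0,S)$ with $\|g\|_\infty\le1$ and $\|g^{(n+1)}\|_2\le1$. For every $\varepsilon'>0$, the standard interpolation inequality on $[0,1]$ gives, after scaling,
$$
S^{l-n-1}\|g^{(l)}\|_2\le\varepsilon'+C(\varepsilon')S^{-n-1/2},\qquad 0\le l\le n.
$$
Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Then $\chi(\cdot/S)g\in\mathcal H_S$. By Leibniz's rule, its $(n+1)$-th derivative has norm at most $1+o(1)$ as $S\to\infty$, uniformly in $g$. Thus, for large $S$,
$$
|g^{(i-1)}(S)|\le(K_{n,i}+\varepsilon)\max\{\|g\|_\infty,\|g^{(n+1)}\|_2\}\qquad\text{on }H^{n+1}(0,S).
$$

Apply the Hahn–Banach theorem to the subspace of pairs $(g,g^{(n+1)})$ in $C[0,S]\times L^2(0,S)$. This gives $\mu$ and $\varphi\in L^2$ with the required norm bound, and (11) holds on $H^{n+1}$. Testing with $(n+1)$-fold integrals shows that
$$
\varphi(s)=\frac{(S-s)^{n+1-i}}{(n+1-i)!}-\int\frac{(s'-s)_+^n}{n!}\,d\mu(s'),
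$$
which is Lipschitz. After integration by parts, both sides of (11) are continuous in the $C^n$ norm. So (11) extends by density. ∎

## Appendix B: Proof of Theorem 3.1

**Step 1: interpolation.** On $[t_k,t_{k+1})$, the function $\hat x_1-U$ is a polynomial $p_k$ of degree at most $n$, and $e_{j+1}=(z-p_k)^{(j)}$. Rule (14) says that $p_k=p_{k-1}+e_1(t_k^-)L_k$. By induction, $p_k(t_l)=z(t_l)$ for $\max\{0,k-n\}\le l\le k$.

Let $k\ge n$, and let an interval $J$ contain $t_{k-n},\dots,t_k$. By Rolle's theorem, each $(z-p_k)^{(j)}$ with $j\le n$ vanishes somewhere in $J$. Hence
$$
\sup_J|(z-p_k)^{(j)}|\le|J|^{n-j}\operatorname{osc}(x_{n+1},J). \tag{20}
$$
In particular, when $t_{k+1}<\infty$,
$$
\delta(t_{k+1})\le|J|^n\operatorname{osc}(x_{n+1},J)\qquad\text{for }J=[t_{k-n},t_{k+1}]. \tag{21}
$$
Each inter-execution time is positive because $e_1(t_k)=0$, and (21) excludes accumulation. The bound $|e_1|\le\delta$ follows from (13).

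**Step 2: proof of (16).** The recursion for $p_k$ is invariant under scaling of time and amplitude, so we may take $H=\delta_0=1$. Put $E(s)=\max_i|e_i(s)|$.

If $(s,s')\subset J$ contains no execution, then $e_{n+1}$ changes there by at most $1$. Taylor's formula gives
$$
E(s'^-)\le3E(s)+1. \tag{22}
$$
If $t_k,t_{k+1}\in J$, the same formula and $e_1(t_k)=0$ give
$$
1\le|e_1(t_{k+1}^-)|\le(2E(t_k)+1)(t_{k+1}-t_k). \tag{23}
$$
Since $|L_k^{(j)}(t_k)|\le(n/(t_k-t_{k-1}))^j$, a jump in $J$ satisfies
$$
E(t_k)\le E(t_k^-)+2\max\{1,n/(t_k-t_{k-1})\}^n. \tag{24}
$$

If $J$ contains at least $n+1$ executions, then (20) gives $E(t)\le1$.

Otherwise $J$ contains an execution-free interval $(s,s')$ of length at least $1/(n+1)$ that ends at an execution or at $t$. On it $|e_1|\le2$, so the Taylor polynomial of $e_1$ at $s$ is bounded by $3$. Equivalence of norms on polynomials gives $E(s)\le C_n$. Then (22) and (24) give $E(s')\le C_n$.

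At most $n$ executions follow in $J$. For each of them, (22)–(24) yield
$$
E(t_{k+1})\le3E(t_k)+1+2\big(n(2E(t_k)+1)\big)^n.
$$
A last use of (22) gives $E(t)\le C_n$. This proves (i).

**Step 3: proof of (ii).** Take $H=h(t)/6$ and $\delta_0=\delta(t+1)$. For large $t$ we have $1/t\le H\le1$ and $D\sqrt H\le\sigma_+$, and $\delta_0\le\delta\le2\delta_0$ on $[t-1,t+1]$. For both $J=[t-H,t]$ and $J=[t,t+H]$, (7) gives
$$
H^n\operatorname{osc}(x_{n+1},J)\le17\sigma_+H^{n+1/2}\sqrt{\ell(t+1)}\le\delta_0 .
$$
The first interval and (16) give the error bound. For $t=t_k$, the scaled form of (23) on the second interval then gives $t_{k+1}-t_k\ge c_nH$.

**Step 4: proof of (iii).** Put $A=9(n+1)^2$ and $a(t)=A/\lambda(t)$, so that $\delta\ge10\sigma_+a^{n+1/2}$. Only paths with infinitely many executions need attention. Let $S_m=t_{m(n+1)}$ and $J_m=[S_m,S_{m+1}]$.

Let $G_m$ be the event that $S_m=\infty$ or that $|M-M(S_m)|\le2\sigma_+\sqrt{a(S_m)}$ on $J_m\cap[S_m,S_m+a(S_m)]$. Then $G_m\in\mathcal F_{S_{m+1}}$, and Doob's inequality gives $P(G_m|\mathcal F_{S_m})\ge3/4$. By Lemma 2.1, the $G_m$ occur with lower density at least $3/4$.

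Suppose that $m$ is large, $G_m$ occurs and $|J_m|\le a(S_m)$. By (21), $\operatorname{osc}(x_{n+1},J_m)\ge5\sigma_+\sqrt{a(S_m)}$, and so $\int_{J_m}|\Delta|\ge\sigma_+\sqrt{a(S_m)}$.

Since $D\le\sigma_+\sqrt{\lambda(T)}$, the number of $J_m\subset[0,T]$ for which $G_m$ occurs is at most
$$
O(1)+\frac T{a(T)}+\frac{\int_0^T|\Delta|}{\sigma_+\sqrt{a(T)}}\le(1+o(1))\frac{2T\lambda(T)}{\sqrt A}.
$$
Multiplying by $\frac43(n+1)$ gives $N(T)\le(\frac89+o(1))T\lambda(T)$. The last claim follows from (ii) and (15). ∎

## Appendix C: Proof of Theorem 3.2

**Step 1: short excursions.** Let $T$ be a stopping time, let $d>0$ range over a bounded set, and let $g\in\mathcal H_S$ with $S$ fixed. Put
$$
b=\Big(\frac{d^2}{2\sigma_-^2\ell(T)}\Big)^{\frac1{2n+1}},\qquad\psi(s)=d\,b^{-n}g^{(n)}(s/b),\quad0\le s\le Sb.
$$
Lemma 2.3 applies with $I=2\ell(T)\|g^{(n+1)}\|_2^2$.

Suppose that $M$ follows $\psi$ from $T$, and that $T$ is large. By Lemma 2.2, $x_{n+1}(T+s)-x_{n+1}(T)$ differs from $\psi(s)$ by $O(\sqrt b+b\sqrt{\ell(T)})$. This is negligible compared with $db^{-n}=\sigma_-\sqrt{2b\ell(T)}$. So (4) gives, uniformly in $s\in[0,S]$ as $T\to\infty$,
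$$
(z-P_T)^{(j)}(T+bs)=d\,b^{-j}\big(g^{(j)}(s)+o(1)\big),\qquad0\le j\le n. \tag{25}
$$

**Step 2: many cells are quiet.** Put
$$
A=7\cdot2^{n+1}(n+1)!,\qquad\eta=\tfrac12q(A^2\sigma_+^2/\sigma_-^2),\qquad c_0=(\eta/4)^2.
$$
Define a deterministic grid by $s_0=0$, $a_m=c_0/\lambda(s_m)$ and $s_{m+1}=s_m+a_m$. Put $T_m=s_m+a_m/2$ and $d_m=\sigma_+a_m^{n+1/2}$.

Let $B_m$ be the event that $(s_m,s_{m+1}]$ contains an execution or that $\int_{s_m}^{s_{m+1}}|\Delta|>\sigma_+\sqrt{a_m}$. There are $(1+o(1))T\lambda(T)/c_0$ cells in $[0,T]$. By (3), (6) and $\lambda_0\ge\lambda_*$, at most $(1+o(1))(1+c_0^{-1/2})T\lambda(T)$ of them satisfy $B_m$. So the $B_m$ occur with upper density at most $c_0+\sqrt{c_0}\le\eta/2$.

Call $m$ *quiet* if $P(B_m|\mathcal F_{s_m})\le\eta$. By Lemma 2.1, the quiet indices have lower density at least $1/2$.

**Step 3: quiet cells have wide bands.** Subtract $U$ from each band, so that it becomes a band for $z$. Let $m$ be quiet. By Lemma 2.3, with conditional probability at least $\eta$, the event $B_m$ fails and $M$ follows $A\sigma_+s/\sqrt{a_m}$, $0\le s\le a_m$, from $s_m$. In that case $z$ stays in the band, and (4) gives
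$$
z-P_{s_m}\ge\Big(\frac A{2^{n+1}(n+1)!}-3\Big)d_m=4d_m\qquad\text{on }[T_m,s_{m+1}].
$$
The same holds with the opposite sign. Both $P_{s_m}$ and the band in force at $s_m$ are $\mathcal F_{s_m}$-measurable. Hence, almost surely for quiet $m$, this band contains $[P_{s_m}-4d_m,P_{s_m}+4d_m]$ throughout $[T_m,s_{m+1}]$.

Let $G_m\in\mathcal F_{T_m}$ be the event that all of the following hold:

- $m$ is quiet, and $(s_m,T_m]$ contains no execution;
- $\int_{s_m}^{T_m}|\Delta|\le\sigma_+\sqrt{a_m}$;
- $|M-M(s_m)|\le2\sigma_+\sqrt{a_m}$ on $[s_m,T_m]$.

For quiet $m$, $P(G_m|\mathcal F_{s_m})\ge\frac34-\eta\ge\frac12$.

After $T_m$, the difference $P_{T_m}-P_{s_m}$ is the $n$-fold integral from $s_m$ of $x_{n+1}(\min\{\cdot,T_m\})-x_{n+1}(s_m)$. On $G_m$ its size is at most $3d_m$ up to time $s_{m+1}$. Therefore, on $G_m$,
$$
\text{the band contains }[P_{T_m}-d_m,\ P_{T_m}+d_m]\text{ throughout }[T_m,s_{m+1}]. \tag{26}
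$$

**Step 4: an excursion inside the band.** Use Step 1 with $T=T_m$, $d=d_m$, $S=1$ and $g(s)=\pm s^{n+1}/(2(n+1)!)$. Note that $b/a_m\to0$.

Consider the error $e_i(T_m+b)$ that the prediction in force at $T_m$ would make if $z$ continued as $P_{T_m}$. It is $\mathcal F_{T_m}$-measurable. Choose the sign of $g$ to agree with it.

Let $E_m$ be the event that $G_m$ occurs and $M$ follows $\psi$ from $T_m$. For large $m$ we have $E_m\in\mathcal F_{s_{m+1}}$. By (9), $P(E_m|\mathcal F_{s_m})\ge1/(2T_m)$ for large quiet $m$. Since $T_m\le m+1$ and the quiet indices have positive lower density, these probabilities have an infinite sum. By Lemma 2.1, infinitely many $E_m$ occur.

On $E_m$ with $m$ large, (25) and (26) show that $(T_m,T_m+b]$ contains no execution. So the prediction is still in force, and
$$
|e_i(T_m+b)|\ge c_nd_mb^{1-i}\ge c\,\rho_i(T_m+b). \qquad ∎
$$

## Appendix D: Proof of Theorem 3.3

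**Step 1: starting times.** In each setting we find times $T=T_m$, events $G_m\in\mathcal F_{T_m}$, a center $\bar y$ and an $\mathcal F_{T_m}$-measurable offset $\zeta_m$ such that, on $G_m$,
$$
(P_T+U-\bar y)(T+s)=-\zeta_m+O(s)\quad\text{as }s\downarrow0, \tag{27}
$$
uniformly in $m$.

In setting (a), use $T_m$ and $G_m$ from Appendix C, with $\beta=0$ and a rate bound $\lambda_0\ge\lambda_*$. Then $a_m=a$ and $d_m=d_0$ are constant. Let $\bar y$ be the center in force at $T$. By (26), $|P_T+U-\bar y|\le\delta-d_0$ on $[T,T+a/2]$.

This function is a polynomial of degree at most $n$, possibly plus $\mathcal I_T^nu$. By equivalence of norms it has a Lipschitz constant independent of $m$. So (27) holds with $|\zeta_m|\le\delta-d_0$.

In setting (b), let $G_m$ be the event that $\|X\|\le12D$ somewhere in $[3m,3m+1]$. Let $T_m$ be the first such time, or $3m+1$ if there is none. By (3), the $G_m$ occur with lower density at least $3/4$. With the constant center $\bar y=y_\delta(T_m)$, (27) holds with $|\zeta_m|\le\delta$.

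**Step 2: the lower bound.** Fix a small $\varepsilon>0$. Choose $g_0\in\mathcal H_{S_0}$ admissible in (10), with $g_0^{(i-1)}(S_0)\ge K_{n,i}-\varepsilon$, and extend it by zero to the left.

Choose a smooth nondecreasing $\chi$ that equals $0$ near $0$ and $1$ on $[S_1,\infty)$, with $\|\chi^{(n+1)}\|_2^2\le\varepsilon$. This is possible for large $S_1$. Put $S=S_1+S_0$ and
$$
g=\frac{\zeta_m}\delta\,\chi\pm(1-\varepsilon)\,g_0(\cdot-S_1).
$$
Define $b$ and $\psi$ as in Appendix C with $d=\delta$. Put $T'=T+S_1b$ and $T''=T+Sb$. The sign will be chosen at time $T'$.

Apply Lemma 2.3 on $[T,T']$ and then on $[T',T'']$, with the two pieces of $\psi$. Since $\varepsilon+(1-\varepsilon)^2<1$, (9) shows that, on $G_m$ and for large $m$, $M$ follows both pieces with conditional probability at least $1/T_m$. As in Appendix C, Lemma 2.1 shows that this happens together with $G_m$ infinitely often. In setting (b) it is applied to the filtration $\{\mathcal F_{T_m}\}$.

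On these occasions (25) holds for $g$. With (27) it gives
$$
(y-\bar y)(T+bs)=\delta g(s)-\zeta_m+o(1).
$$
The size of this quantity is at most $|\zeta_m|+o(1)$ on $[T,T']$, and at most $(1-\varepsilon)\delta+o(1)$ on $[T',T'']$. So for large $m$, no execution occurs in setting (a), and $y_\delta$ is constant on $[T',T'']$ in setting (b).

In both settings $\hat x_i(T'')$ therefore equals a value that can be computed at $T'$. Choose the sign to agree with the error this value would make if $z$ were equal to $P_T$. Then
$$
|e_i(T'')|\ge\delta b^{1-i}\big((1-\varepsilon)(K_{n,i}-\varepsilon)-o(1)\big).
$$
Since $\delta b^{1-i}=\delta^{1-\theta_i}(2\sigma_-^2\ell(T))^{\theta_i/2}$, letting $\varepsilon\to0$ along a sequence proves the lower bound.

**Step 3: the upper bound.** The observer knows a signal $\bar y$ with $|y-\bar y|\le\delta$, namely the current center or $y_\delta$. Take $\varepsilon\in(0,1/2)$ and $S,\mu,\varphi$ from Lemma 2.4. For $t\in[m,m+1)$ with $m$ large, put $h=h(m)$ as in (15). Estimate $z^{(i-1)}(t)$ by
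$$
h^{1-i}\int(\bar y-U)(t-Sh+hs)\,d\mu(s).
$$
By (11) and Lemma 2.2,
$$
h^{i-1}|e_i(t)|\le\delta\|\mu\|+h^n|Y(t)|+O\big(h^{n+1}\sqrt{\ell(m)}\big),\qquad
Y(t)=\int_0^S\varphi(s)\,d_sM(t-Sh+hs).
$$
The last term of the bound tends to zero.

The stochastic integral $Y(t)$ has quadratic variation at most $\sigma_+^2h\|\varphi\|_2^2$. Hence
$$
P\big(h^n|Y(t)|>(1+\varepsilon)\delta\|\varphi\|_2\big)\le2e^{-(1+\varepsilon)^2\ell(m)}.
$$
These probabilities are summable over $m$ and over $\lceil m^\varepsilon\rceil$ equally spaced points of $[m,m+1)$.

Between neighboring points, integration by parts and (7) show that $Y$ changes by $O(m^{-\varepsilon/2}\sqrt{\ell(m)})$, which tends to zero. Thus
$$
\limsup_{t\to\infty}h^{i-1}|e_i(t)|/\delta\le(1+\varepsilon)(K_{n,i}+\varepsilon)\quad\text{a.s.}
$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

## Appendix E: Proofs of Theorems 3.4 and 3.5

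**Proof of Theorem 3.4.** Fix an integer $m$. Put $a=\tau(m+1)/2$, $\ell=\ell(m+1)$ and $p=n+1-i$.

For a stopping time $T\in[m,m+a]$, let $\psi_T(s)=\pm\sigma_-s\sqrt{\ell/(2a)}$ on $[0,a]$. Choose the sign as in Step 4 of Appendix C, for the error at time $T+a$. Lemma 2.3 applies with $I=\ell/2$.

Suppose that $M$ follows $\psi_T$ from $T$ and that $(T,T+a]$ contains no execution. For large $m$, (4) and Lemma 2.2 give
$$
|e_i(T+a)|\ge\frac{a^{p+1/2}\sqrt\ell}{(p+1)!}\Big(\frac{\sigma_-}{\sqrt2}-2(p+1)\Big(D\sqrt a+\frac{\sigma_+}{\sqrt\ell}\Big)\Big)\ge\frac{\sigma_-a^{p+1/2}\sqrt\ell}{3(p+1)!}, \tag{28}
$$
because $2(n+1)D\sqrt a\le\sigma_-/4$.

Let $S_m$ be the first execution in $(m,m+a]$, or $m+a$ if there is none. Let $E_m\in\mathcal F_{m+1}$ be the event that the inequality in (8) for $\psi_m$ holds up to time $S_m$, and that $M$ then follows $\psi_{S_m}$ from $S_m$. For large $m$, $P(E_m|\mathcal F_m)\ge q(\ell/2)^2\ge1/m$. So infinitely many $E_m$ occur.

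On $E_m$ there are two cases. If $(m,m+a]$ contains no execution, (28) applies with $T=m$. Otherwise $S_m$ is an execution, the dwell time excludes another one in $(S_m,S_m+a]$, and (28) applies with $T=S_m$. Finally, $2a\ge\tau(t+1)$ for $t\in[m,m+1]$. ∎

**Proof of Theorem 3.5(i).** Positivity follows from Theorem 3.4. As in [1], put $\eta_i=r^{n+1-i}e_i$ and $\kappa=r^n(y(t_k)-y)$. Then
$$
d\eta=rG\eta\,dt-r\mathbf a\kappa\,dt+\mathbf b\,dx_{n+1},
$$
where $G$ is the Hurwitz companion matrix of the gains, $\mathbf a=(a_1,\dots,a_{n+1})^\top$ and $\mathbf b=(0,\dots,0,1)^\top$. Variation of constants and integration by parts give
$$
\eta(t)=e^{rGt}\big(\eta(0)+\mathbf b(x_{n+1}(t)-x_{n+1}(0))\big)-\int_0^tre^{rG(t-s)}\big(\mathbf a\kappa(s)+G\mathbf b(x_{n+1}(t)-x_{n+1}(s))\big)ds.
$$
For large $t$ and $s\le t$, (18) and Lemma 2.2 yield
$$
|\kappa(s)|\le r^{-1/2}\big(\theta+2\epsilon D\sqrt{\ell(t)}\big),
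$$
$$
|x_{n+1}(t)-x_{n+1}(s)|\le(1+r(t-s))(15\sigma_++2D)\,r^{-1/2}\sqrt{\ell(t)}.
$$
Hence $\limsup_t\|\eta(t)\|/\sqrt{\ell(t)}\le Cr^{-1/2}$. ∎

**Proof of Theorem 3.5(ii).** We use the usual input-to-state argument for homogeneous systems, compare [20]. Put $\xi_i=r^{n+1-i}\hat x_i$ and
$$
W(t)=1+r^n\sup_{[0,t]}|y|+\|u\|_\infty^{1/\nu_{n+1}}.
$$
The map $\langle\cdot\rangle^s$ is Hölder continuous of order $s$ for $s\in(0,1)$. So $\dot\xi_i=r(\Phi_i(\xi)+\omega_i)$ with $|\omega_i|\le CW^{\nu_{i+1}}$.

The field $\Phi$ is homogeneous of degree $\nu-1$ for the weights $\nu_i$. By [19, Theorem 2], there is a positive definite $C^1$ function $V$, homogeneous of degree $2$ for these weights, with $\nabla V\cdot\Phi$ negative definite. With $R=\sqrt V$, homogeneity gives
$$
\nabla V\cdot\Phi\le-cR^{1+\nu},\qquad|\partial_iV|\le CR^{2-\nu_i},\qquad|\xi_i|\le CR^{\nu_i}.
$$
Therefore
$$
\dot V\le rR^{1+\nu}\Big(-c+C\sum_{i=1}^{n+1}(W/R)^{\nu_{i+1}}\Big).
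$$
All exponents are positive and $W$ is nondecreasing. Hence $R(t)\le\max\{R(0),C'W(t)\}=O(\sqrt{\ell(t)})$, and $\hat x_i=O(\ell^{\nu_i/2})$.

For $i\ge2$ this is $o(\sqrt\ell)$, which proves the stated equality. The lower bound for $i\ge2$ follows by applying Theorem 3.4, with $\tau=\tau_*$, to the zero estimate.

For $i=1$, (19) now gives $\dot{\hat x}_1=o(\sqrt\ell)$. Thus
$$
2\Lambda_1\ge\limsup_{t\to\infty}|y(t)-y(\lfloor t\rfloor)|/\sqrt{\ln t}.
$$
Theorem 3.4, applied to the estimate $y(\lfloor t\rfloor)$, bounds the right side below by $c_n\sigma_-\tau_*^{\,n+1/2}$. ∎
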